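\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\ket}[1]{\left| #1 \right>}
\newcommand{\bra}[1]{\left< #1 \right|}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{Exact spectral densities of structured complex random matrices with isotropic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study complex $N\times N$ matrices $M=S+LXR$ with an arbitrary source $S$, invertible structure matrices $L,R$, and a noise $X$ which is bi--unitarily invariant and almost surely invertible. For Gaussian noise, Grela and Guhr expressed the spectral density through derivatives and limits of a two--fold integral. We prove an exact finite--$N$ formula for every such noise, assuming neither a probability density nor moments. It is a finite sum over the singular values of $L^{-1}(z-S)R^{-1}$, and the noise enters through $N$ functions of one variable. The same formula gives the mean diagonal overlap of the eigenvectors. It excludes only the case of a scalar $S$ with $RL$ proportional to a unitary matrix, where the model reduces to pure noise. For Gaussian noise, Haar unitary noise and noise with prescribed singular values, no integral remains.
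\end{abstract}

\maketitle

\section{Structured matrices with isotropic noise}

Many applications of Random Matrix Theory concern a system which is partly known and partly random. A standard model for this situation is
\begin{align}
\label{model}
M=S+LXR ,
\end{align}
where the fixed source $S$ describes the known part, $X$ is random, and the fixed matrices $L,R$ shape the noise. Without symmetry constraints the eigenvalues of $M$ are complex. In neuronal networks, for example, $M$ is a connectivity matrix whose spectrum governs the linear stability \cite{AFM}. Grela and Guhr \cite{GG} used supersymmetry to calculate the spectral density of \eqref{model} at finite matrix size when $X$ has independent complex Gaussian entries.

The noise is often not Gaussian. Chaotic quantum maps are modeled by Haar unitary matrices, and open ones by truncations of them \cite{ZS}. Transmission through several random layers leads to products of random matrices. In other problems the singular values of the noise are prescribed \cite{WF}. All these ensembles are \emph{isotropic}, or bi--unitarily invariant: $U_1XU_2$ has the law of $X$ for all fixed unitary $U_1,U_2$. Their entries are dependent and need not have a joint density, so the Gaussian average on which Ref.~\cite{GG} rests is not available.

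Here we calculate the spectral density of \eqref{model} for every almost surely invertible isotropic noise, with arbitrary $S$ and invertible $L,R$. The result is a finite sum, without regulators or limits. It also yields the mean overlap of left and right eigenvectors. Extracting eigenvector information was one of the problems left open in Ref.~\cite{GG}.

In Sec.~\ref{sec2} we derive the generating function and state the main result, Theorem~\ref{thm2}. The one structure which it excludes reduces to pure noise and is treated there separately. In Sec.~\ref{sec3} we work out several ensembles and a non--normal source. We conclude in Sec.~\ref{sec4}. The appendices complete the proofs.

\section{Spectral density of $M$}
\label{sec2}

Throughout, all matrices are complex and $N\times N$, the source $S$ is arbitrary, $L$ and $R$ are invertible, and $X$ is isotropic and almost surely invertible. We may thus write
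\begin{align}
\label{svd}
X=U\Sigma V,\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_N)>0,
\end{align}
where $U,V,\Sigma$ are independent and $U,V$ are Haar unitary. The law of $\Sigma$ is arbitrary.

The eigenvalues $m_i$ of $M$ are almost surely simple, see App.~\ref{appB}. Let $P_i$ be the corresponding spectral projectors. For a fixed matrix $E$ we define
\begin{align}
\label{rhoE}
\rho_E(z)=\frac1N\left<\sum_{i=1}^N|\Tr P_iE|^2\,\delta^{(2)}(z-m_i)\right> .
\end{align}
A priori this is a measure on the complex plane. The choice $E=\one$ gives the spectral density $\rho$. Summing over the matrix units $E=\ket a\bra b$ gives the diagonal eigenvector correlator of Chalker and Mehlig \cite{CM},
\begin{align}
\label{Odef}
O(z)=\frac1N\left<\sum_{i=1}^N\Tr (P_i^\dagger P_i)\,\delta^{(2)}(z-m_i)\right> ,
\end{align}
in which each eigenvalue is weighted by its squared condition number.

The large--$N$ limit is well studied. Gaussian noise is treated in Refs.~\cite{Kho,AFM}. For isotropic noise, the limiting density was found in Ref.~\cite{HL} without a source and in Refs.~\cite{BL,BZ} with one. Convergence theorems are given in Ref.~\cite{HZ}, spectral boundaries in Ref.~\cite{BP}, and the correlator \eqref{Odef} without a source in Ref.~\cite{BNST}.

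At finite $N$, the known results fall into two groups. The first assumes Gaussian noise. Hikami and Pnini \cite{HP} treated a normal source with $L=R=\one$, and Ref.~\cite{GG} treated general structure matrices. For $L=R=\one$ there are also integral representations of the higher correlation functions \cite{LZ,MO}, and Fyodorov \cite{Fyo} obtained the joint density of an eigenvalue and its right eigenvector. The second group allows isotropic noise but has no additive source. It includes the density of Wei and Fyodorov \cite{WF} and the joint eigenvalue density of Kieburg and K\"osters \cite{KK}. We are not aware of an earlier finite--$N$ formula for general isotropic noise together with a general source.

\subsection{Pivots}

For an invertible matrix $Y$ and $k=0,\dots,N-1$, let $\tau_k(Y)$ be the squared distance of column $k+1$ from the span of the first $k$ columns. Equivalently, $\tau_k(Y)=|T_{k+1,k+1}|^2$ if $Y=QT$ with $Q$ unitary and $T$ upper triangular. We call these numbers pivots. The noise will enter only through the distribution functions
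\begin{align}
F_k(r)=\Prob\big(\tau_k(X)\le r\big),\qquad k=0,\dots,N-1 .
\end{align}

We need three facts. Let $Y,Y'$ be independent, isotropic and almost surely invertible. First, with $\eqd$ denoting equality in law,
\begin{align}
\label{mult}
\tau_k(Y'Y)\eqd\tau_k(Y')\,\tau_k(Y),\qquad \tau_k(Y^{-1})\eqd 1/\tau_{N-1-k}(Y).
\end{align}
Second, the eigenvalues $\lambda_i$ of $Y$ satisfy
\begin{align}
\label{kostlan}
\left<\sum_{i=1}^Nh(|\lambda_i|^2)\right>=\sum_{k=0}^{N-1}\big<h(\tau_k(Y))\big>
\end{align}
for every measurable $h\ge0$. Third, if $Y^\dagger Y$ has deterministic and distinct eigenvalues $x_1,\dots,x_N$, then for $r>0$
\begin{align}
\label{spline}
\Prob\big(\tau_k(Y)>r\big)=\binom{N-1}{k}^{-1}r^{-k}\sum_{i:\,x_i>r}\frac{(x_i-r)^{N-1}\,e_k(x^{(i)})}{\prod_{l\ne i}(x_i-x_l)} .
\end{align}
Here $e_k$ is the elementary symmetric polynomial, and $x^{(i)}$ is the list of the $x_l$ with $x_i$ omitted.

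These facts come from known theory. The product rule is familiar from Lyapunov exponents \cite{New}. Equation~\eqref{kostlan} extends Kostlan's observation \cite{Kos} and follows from the analysis in Ref.~\cite{KK}; a related inequality is due to Dedieu and Shub \cite{DS}. Equation~\eqref{spline} is a Mellin inversion of the Gelfand--Naimark integral \cite{GN}. We give proofs in App.~\ref{appA}.

\subsection{Generating function}

All structure matrices can be collected in a single matrix,
\begin{align}
\label{Az}
z\one-M=L(A_z-X)R,\qquad A_z=L^{-1}(z\one-S)R^{-1}.
\end{align}
In place of the regularized ratio of determinants used in Ref.~\cite{GG}, we take as generating function
\begin{align}
\Phi(A)=\big<\ln|\det(A-X)|^2\big> ,
\end{align}
regarded as a function of an arbitrary invertible matrix $A$. We write $H=A^\dagger A$ and denote its eigenvalues by $x_1,\dots,x_N$.

Let $\Sigma$ be deterministic for the moment. We turn the sum $A-X$ into a product, as Biane and Lehner \cite{BL} did for free operators. By isotropy, $\Phi$ is unchanged if we replace $A$ by $A'=U'AV'$ with further independent Haar unitaries $U',V'$. The matrix $Y=X^{-1}A'$ is isotropic, and
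\begin{align*}
|\det(A'-X)|=\det\Sigma\;|\det(Y-\one)| .
\end{align*}
Since $e^{i\theta}Y\eqd Y$, we may average over $\theta$. This interchange is allowed because the logarithm is bounded above. By Jensen's formula, the average of $\ln|e^{i\theta}\lambda-1|^2$ is $\ln^+|\lambda|^2$, where $\ln^+=\max(\ln,0)$. Equations~\eqref{kostlan} and \eqref{mult} then give
\begin{align}
\label{jensen}
\Phi(A)-\ln\det\Sigma^2=\sum_{k=0}^{N-1}\left<\ln^+\frac{\tau_{N-1-k}(A')}{\tau_k(X)}\right>
=\sum_{k=0}^{N-1}\int_0^\infty\frac{dr}{r}\,F_k(r)\Prob\big(\tau_{N-1-k}(A')>r\big).
\end{align}
Noise and structure are now separated.

We introduce the building blocks
\begin{align}
\label{psi}
\psi_k(x)=\binom{N-1}{k}^{-1}\int_1^x dr\,(x-r)^{N-1}r^{k-N}F_k(r),\qquad x>0 .
\end{align}
They are defined for every noise and do not depend on $z,S,L,R$. They have $N-1$ continuous derivatives, and for the next derivative we use the version
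\begin{align}
\label{psiN}
\psi_k^{(N)}(x)=k!\,(N-1-k)!\;x^{k-N}F_k(x).
\end{align}

For distinct $x_i$ we insert Eq.~\eqref{spline} into Eq.~\eqref{jensen}. Writing $[y^k]$ for the Taylor coefficient at $y=0$, we obtain
\begin{align}
\label{phisimple}
\Phi(A)=c+\sum_{k=0}^{N-1}\sum_{i=1}^N\psi_k(x_i)\,[y^k]\prod_{l\ne i}\frac{y+x_l}{x_i-x_l},
\end{align}
with $c$ independent of $A$. Indeed, the substitution first produces Eq.~\eqref{psi} with lower limit $0$, which converges because $F_k$ vanishes near zero. Moving the limit to $1$ changes $\psi_k$ by a polynomial $p$ of degree less than $N$. By Lagrange interpolation,
\begin{align}
\label{lagrange}
\sum_{i=1}^Np(x_i)\prod_{l\ne i}\frac{y+x_l}{x_i-x_l}=(-1)^{N-1}p(-y),
\end{align}
so only the constant is affected.

To include coinciding $x_i$ we set
\begin{align}
\label{Ddef}
D(t,y)=\frac{\det(y\one+H)}{(y+t)\det(t\one-H)} .
\end{align}
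If a rational function $q$ has a pole of order $p$ at $x$, we define
\begin{align*}
\Res_{t=x}\psi(t)q(t)=\frac{1}{(p-1)!}\,\partial_t^{\,p-1}\big[\psi(t)\,(t-x)^pq(t)\big]_{t=x},
\end{align*}
expanded by the Leibniz rule. This needs only $p-1$ derivatives of $\psi$ at $x$. The symbol $\sum_x$ will denote a sum over the distinct eigenvalues of $H$.

\begin{theorem}
\label{thm1}
Let $X$ be isotropic and almost surely invertible, with $\left<\ln(1+\|X\|)\right><\infty$. There is a constant $c$ such that for every invertible $A$
\begin{align}
\label{phi}
\Phi(A)=c+\sum_{k=0}^{N-1}\sum_x\Res_{t=x}\;\psi_k(t)\,[y^k]D(t,y).
\end{align}
\end{theorem}

For deterministic $\Sigma$ and distinct $x_i$ this is Eq.~\eqref{phisimple}. Expanding $D$ in $y$, we write the double sum in Eq.~\eqref{phi} as
\begin{align}
\label{divdiff}
\sum_{0\le j\le k\le N-1}(-1)^{k-j}\,e_{N-j}(x_1,\dots,x_N)\;\phi_{jk}[x_1,\dots,x_N],\qquad \phi_{jk}(t)=t^{j-k-1}\psi_k(t),
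\end{align}
where the square brackets denote a divided difference. Since $\phi_{jk}\in C^{N-1}$, this is continuous in the $x_i$. So is $\Phi$, by the first equality in Eq.~\eqref{jensen}. Hence Eq.~\eqref{phi} holds for all invertible $A$.

For random $\Sigma$ we condition on $\Sigma$. The conditional value of $\Phi(A)-\Phi(\one)$ is linear in the $F_k$ and bounded uniformly in $\Sigma$. The conditional value of $\Phi(\one)$ lies between $0$ and $2N\ln(1+\|\Sigma\|)$, by Jensen's formula. Averaging over $\Sigma$ completes the proof.

\subsection{Density and eigenvector correlator}

The densities \eqref{rhoE} are second derivatives of $\Phi$. For a matrix $B$ we put
\begin{align}
G_y=(y\one+A^\dagger A)^{-1},\qquad \tilde G_y=(y\one+AA^\dagger)^{-1},\qquad
\Omega(y)=\Tr G_yB^\dagger\tilde G_yB .
\end{align}
We replace $A$ by $A+\zeta B$ and differentiate at $\zeta=0$. Using $\one-AG_yA^\dagger=y\tilde G_y$, we find
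\begin{align}
\label{logder}
\partial_\zeta\ln\det(y\one+H)=\Tr G_yA^\dagger B,\qquad
\partial_\zeta\partial_{\bar\zeta}\ln\det(y\one+H)=y\,\Omega(y).
\end{align}
Therefore $\partial_\zeta\partial_{\bar\zeta}D=DW$, where
\begin{align}
\label{Wdef}
W(t,y)=y\,\Omega(y)+t\,\Omega(-t)+\Tr\big[(G_y-G_{-t})A^\dagger B\big]\,\Tr\big[(G_y-G_{-t})B^\dagger A\big].
\end{align}
We define
\begin{align}
\label{Kdef}
\mathcal K(A,B)=\sum_{k=0}^{N-1}\sum_x\Res_{t=x}\;\psi_k(t)\,[y^k]\big(D(t,y)W(t,y)\big).
\end{align}
An eigenvalue of $H$ of multiplicity $m$ gives a pole of order at most $m+2$. If $H$ is not a multiple of $\one$, Eq.~\eqref{Kdef} thus involves at most $N$ derivatives of the $\psi_k$ and is defined for every noise.

We call the structure \emph{trivial} if $S=s\one$ and $RL=\kappa U_0$ with $s\in\mathbb C$, $\kappa>0$ and $U_0$ unitary. For any other structure, $A_z^\dagger A_z$ is invertible and not a multiple of $\one$ for almost every $z$, see App.~\ref{appB}. Our main result is the following.

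\begin{theorem}
\label{thm2}
Let $X$ be isotropic and almost surely invertible, let $L,R$ be invertible, and let the structure $(S,L,R)$ be non--trivial. Then for every matrix $E$ the measure \eqref{rhoE} is absolutely continuous, and for almost every $z$ its density is
\begin{align}
\label{main}
\rho_E(z)=\frac1{\pi N}\,\mathcal K\big(A_z,L^{-1}ER^{-1}\big).
\end{align}
In particular, the spectral density of $M=S+LXR$ is
\begin{align}
\label{mainrho}
\rho(z)=\frac1{\pi N}\,\mathcal K\big(L^{-1}(z\one-S)R^{-1},\,(RL)^{-1}\big).
\end{align}
No moment or smoothness condition on the noise is needed.
\end{theorem}

If the $\psi_k$ are analytic near the $x_i$, the residues in Eq.~\eqref{phi} are contour integrals. Differentiation under the integral sign then gives
\begin{align}
\label{levi}
\partial_\zeta\partial_{\bar\zeta}\Phi(A+\zeta B)\big|_{\zeta=0}=\mathcal K(A,B).
\end{align}
For analytic $F_k$, Eq.~\eqref{mainrho} therefore follows from Theorem~\ref{thm1}, under its moment condition, and from $\pi N\rho=\partial_z\partial_{\bar z}\Phi(A_z)$. This argument also covers trivial structures. In general, however, the $F_k$ may jump and the weights $|\Tr P_iE|^2$ are unbounded. We give the full proof in App.~\ref{appB}.

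For a trivial structure, $M$ is similar to $s\one+XRL\eqd s\one+\kappa X$. By Eq.~\eqref{kostlan}, $\rho$ is then the measure which is rotation invariant about $s$ and gives the mass $N^{-1}\sum_kF_k(r^2/\kappa^2)$ to the disc $|z-s|\le r$. For Haar unitary $X$ it lives on a circle, so this case cannot be included in Theorem~\ref{thm2}.

The correlator \eqref{Odef} follows by summing Eq.~\eqref{main} over the matrix units. For $L=R=\one$ and non--scalar $S$, we obtain $\pi NO(z)$ from Eq.~\eqref{Kdef} with $A=z\one-S$ and
\begin{align}
\label{overlap}
W(t,y)\to y\,(\Tr G_y)^2+t\,(\Tr G_{-t})^2+\Tr H(G_y-G_{-t})^2 .
\end{align}
In this case $O(z)$ depends on the source, normal or not, only through the singular values of $z\one-S$.

\section{Particular cases}
\label{sec3}

To apply Theorem~\ref{thm2} to an ensemble, it remains to solve Eq.~\eqref{psiN}. Any solution will do, since polynomials of degree less than $N$ do not contribute to $\mathcal K$ by Eq.~\eqref{lagrange}. We discuss
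\begin{enumerate}
\item Gaussian noise,
\item Haar unitary noise and prescribed singular values,
\item truncations, products and inverses,
\item a non--normal source of rank one.
\end{enumerate}

One rule shortens these calculations. Suppose that each $\psi_k$ contains a term $(-1)^{N-1-k}x^kh(x)$, with a common function $h$ which is analytic near the $x_i$. The sum over $k$ in Eq.~\eqref{phisimple} then evaluates the product at $y=-x_i$, so these terms contribute $\Tr h(H)$ to $\Phi$. We write this trace as a contour integral of $h(t)\,\partial_t\ln\det(t\one-H)$, apply Eq.~\eqref{logder} and integrate by parts. The contribution to $\mathcal K$ is
\begin{align}
\label{rule}
\sum_x\Res_{t=x}\;t\,h'(t)\,\Omega(-t).
\end{align}
It vanishes for $h(t)=\ln t$, because $\Omega(-t)$ decays like $t^{-2}$.

\subsection{Gaussian noise}

Let $X$ have a density proportional to $\exp(-n\Tr X^\dagger X)$, as in Ref.~\cite{GG}. The pivot $\tau_k$ is the squared length of a Gaussian vector in $N-k$ complex dimensions, so $n\tau_k$ is Gamma distributed with parameter $N-k$. Equation~\eqref{psiN} becomes
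\begin{align*}
\psi_k^{(N)}(x)=k!\int_0^ndu\,u^{N-1-k}e^{-ux}.
\end{align*}
A solution is
\begin{align*}
\psi_k(x)&=(-1)^{N-1-k}x^k\ln x+(-1)^{N-1}k!\int_n^\infty du\,u^{-k-1}e^{-ux}\\
&=(-1)^{N-1-k}x^k\big[\ln x+\Gamma(0,nx)\big]+(-1)^{N-1}e^{-nx}p_k(x),
\end{align*}
where $\Gamma(0,\cdot)$ is the incomplete Gamma function, and $k$ integrations by parts produced
\begin{align}
p_k(x)=\sum_{j=0}^{k-1}(k-1-j)!\;n^{j-k}(-x)^j .
\end{align}
For $h(t)=\ln t+\Gamma(0,nt)$ we have $th'(t)=1-e^{-nt}$. The rule \eqref{rule} gives
\begin{align}
\label{gauss}
\mathcal K=-\sum_x\Res_{t=x}\;e^{-nt}\Big\{\Omega(-t)+(-1)^N\sum_{k=1}^{N-1}p_k(t)\,[y^k](DW)\Big\}.
\end{align}
The expression in braces is rational in $t$. The spectral density of the model of Ref.~\cite{GG} is thus elementary for all $S,L,R$. In particular, we do not need the subtraction of singular terms which was used there and checked numerically.

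As a check, take $N=2$, $n=1$, $S=0$ and $L=R=\one$. The two terms in Eq.~\eqref{gauss} give $2e^{-|z|^2}$ and $(|z|^2-1)e^{-|z|^2}$. Hence $\rho=(1+|z|^2)e^{-|z|^2}/2\pi$, which is Ginibre's density \cite{Gin}.

\subsection{Haar unitary noise and prescribed singular values}

For Haar unitary $X$ all pivots equal one. Then $\psi_k(x)=0$ for $x\le1$. For $x>1$, expanding the integrand of Eq.~\eqref{psi} gives $\psi_k(x)=(-1)^{N-1-k}x^k\ln x+q_k(x)$ with
\begin{align}
q_k(x)=\binom{N-1}{k}^{-1}\sum_{\substack{j=0\\ j\ne k}}^{N-1}(-1)^{N-1-j}\binom{N-1}{j}\frac{x^k-x^j}{k-j}.
\end{align}
If $1$ is not an eigenvalue of $H$, which is the case for almost every $z$, we obtain
\begin{align}
\label{haar}
\mathcal K=\sum_{x>1}\Res_{t=x}\Big\{\Omega(-t)+\sum_{k=0}^{N-1}q_k(t)\,[y^k](DW)\Big\}.
\end{align}
This is a sum of residues of a single rational function. The ensemble of Ref.~\cite{WF} is the special case $S=0$, $L=\one$.

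For any deterministic $\Sigma$, the $F_k$ are given by Eq.~\eqref{spline} with $x_i=\sigma_i^2$, or by its confluent limit. They are piecewise Laurent polynomials. The integrals \eqref{psi} therefore produce only powers and logarithms, and the density is again elementary.

\subsection{Truncations, products and inverses}

Let $X$ be an $N\times N$ corner of a Haar unitary matrix of size $N+\nu$, with $\nu\ge1$. We realize it as the upper block of $Q$ in the decomposition $QT$ of an $(N+\nu)\times N$ Gaussian matrix, with $T_{ii}>0$. Then $X$ and $T$ are independent and $XT$ is Gaussian. Hence $\tau_k(X)$ times an independent Gamma variable of parameter $N+\nu-k$ is a Gamma variable of parameter $N-k$. Comparing moments shows that $F_k$ is the Beta distribution function with parameters $(N-k,\nu)$. Products and inverses of independent isotropic matrices are covered by Eq.~\eqref{mult}.

This provides a cross--check for all $N$ and all structures. Let $X=X_1X_2^{-1}$ with independent standard Gaussian factors, which is the spherical ensemble \cite{Kri}. By Eq.~\eqref{mult}, $\tau_k$ is a ratio of independent Gamma variables with parameters $N-k$ and $k+1$. Thus
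\begin{align*}
\psi_k^{(N)}(x)=N!\int_0^1\frac{du\;u^{N-1-k}}{(1+ux)^{N+1}}
=(-1)^{N-1-k}\frac{d^N}{dx^N}\big[x^k\ln(1+x)\big],
\end{align*}
where we used $\ln(1+x)=\int_0^1du\,x/(1+ux)$. Theorem~\ref{thm1} gives $\Phi=c+\ln\det(\one+H)$. This can be confirmed directly, because $\det(A-X)=\det(AX_2-X_1)/\det X_2$ and $AX_2-X_1\eqd(\one+AA^\dagger)^{1/2}X_1$.

\subsection{Non--normal source of rank one}

Let $N\ge2$, $S=\alpha\ket1\bra2$ with $a=|\alpha|>0$, and $L=R=\one$. With $u=|z|^2$, Eq.~\eqref{Ddef} reads
\begin{align}
\label{rankone}
D(t,y)=\frac1{y+t}\left(\frac{y+u}{t-u}\right)^{N-2}\frac{(y+u)^2+a^2y}{(t-u)^2-a^2t}.
\end{align}
The eigenvalues of $H$ are $u$, with multiplicity $N-2$, and $x_\pm=(w\pm a)^2/4$, where $w=\sqrt{a^2+4u}$. For every $N$, Eq.~\eqref{phi} thus involves at most three poles, and $\pi N\rho=\partial_u(u\,\partial_u\Phi)$ in the sense of distributions on $u>0$. This holds for every noise covered by Theorem~\ref{thm1}. For Gaussian noise it gives the density without the long expressions in App.~B of Ref.~\cite{GG}.

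For example, let $N=2$ and let $X$ be Haar unitary. The eigenvalues lie in the region $|u-1|\le a$, inside which $x_-<1<x_+$. There Eq.~\eqref{phisimple} gives
\begin{align*}
\Phi=c+\ln x_++\frac{(u-1)^2-a^2}{aw}.
\end{align*}
The mean number of eigenvalues with $|m_i|^2\le u$ is therefore
\begin{align}
u\,\partial_u\Phi=1-\frac aw+\frac{2u(u-1)}{aw}+\frac{2u\,[a^2-(u-1)^2]}{aw^3}.
\end{align}
It equals $0$ at $u=\max(1-a,0)$ and $2$ at $u=1+a$, as it must.

\section{Conclusions}
\label{sec4}

We have calculated the finite--$N$ spectral density of $M=S+LXR$ for arbitrary $S$, invertible $L,R$ and every almost surely invertible isotropic noise. For non--trivial structures it is absolutely continuous, even for Haar unitary noise, and is given by the finite sum \eqref{mainrho}. In these cases the same sum yields the diagonal eigenvector correlator. Both quantities depend on the noise only through the marginal laws of its $N$ pivots. For Gaussian noise, the two--fold integral representation of the density in Ref.~\cite{GG} is replaced by the elementary expression \eqref{gauss}.

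Several problems remain open. We did not compute the ratio of determinants of Ref.~\cite{GG} at non--zero regulators for non--Gaussian noise. The two--point function involves two matrices $A_z$ and $A_{z'}$, which cannot be randomized independently, so our reduction does not apply to it. Finally, Eqs.~\eqref{kostlan} and \eqref{spline} are specific to complex matrices, and real noise would need a different argument.

\appendix

\section{Derivation of \eqref{mult}--\eqref{spline}}
\label{appA}

\emph{Equation \eqref{mult}.} Write $Y=QT$. By isotropy, $Y'Q$ has the law of $Y'$ and is independent of $T$. Multiplication by $T$ from the right multiplies the $k$th pivot by $\tau_k(Y)$. This proves the first relation.

For the second, let $J$ be the permutation matrix which reverses the order of the coordinates. By Eq.~\eqref{svd}, an isotropic matrix has the same law as its adjoint. Hence
\begin{align*}
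Y^{-1}\eqd(Y^{-1})^\dagger J=(QJ)\,\big(J(T^\dagger)^{-1}J\big).
\end{align*}
The last factor is upper triangular, with the diagonal entries $1/\overline{T_{ii}}$ in reverse order.

\emph{Equation \eqref{kostlan}.} We follow the method of Ref.~\cite{KK}. Suppose first that $Y$ has a smooth density $P$. For $d\in\mathbb C^N$ let
\begin{align*}
\mathcal H(d)=\int d\Theta\;P\big(\diag(d)+\Theta\big),
\end{align*}
where $\Theta$ runs over the strictly upper triangular matrices. Multiplication by a diagonal unitary matrix shows that $\mathcal H$ depends only on the moduli $r_i=|d_i|$.

The Schur decomposition has the Jacobian $\prod_{i<j}|d_i-d_j|^2$. Up to diagonal phases, a matrix with simple spectrum has exactly one Schur decomposition for each ordering of its eigenvalues. The eigenvalues, listed in random order, therefore have a density proportional to $\mathcal H(d)\prod_{i<j}|d_i-d_j|^2$. In particular, $\mathcal H$ is symmetric almost everywhere.

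The phase average of $\prod_{i<j}|d_i-d_j|^2$ is the sum of $\prod_ir_{\pi(i)}^{2(N-i)}$ over all permutations $\pi$. Symmetric functions of the moduli are thus averaged with the normalized weight proportional to
\begin{align*}
\mathcal H(r)\prod_{i=1}^Nr_i^{2(N-i)+1}\,dr_i .
\end{align*}
The decomposition $Y=QT$ with $T_{ii}=r_i>0$ has the Jacobian $\prod_ir_i^{2(N-i)+1}$, so this weight is also the law of the diagonal of $T$. This proves Eq.~\eqref{kostlan} when $Y$ has a smooth density.

For general $Y$ we add an independent Gaussian matrix of small variance. The sum is isotropic and has a smooth density. Eigenvalues and pivots are continuous at invertible matrices, so Eq.~\eqref{kostlan} passes to the limit for bounded continuous $h$. It is an identity between measures, and hence holds for all measurable $h\ge0$.

\emph{Equation \eqref{spline}.} Let $\delta_l=N-1-l$ for $l=0,\dots,N-1$. The Gelfand--Naimark formula \cite{GN}, see also Sec.~2.4 of Ref.~\cite{KK}, states that for isotropic $Y$ with fixed distinct squared singular values $x_i>0$,
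\begin{align*}
\left<\prod_{l=0}^{N-1}\tau_l(Y)^{s_l}\right>=\frac{\det[x_i^{\delta_l+s_l}]}{\det[x_i^{\delta_l}]}\prod_{l<j}\frac{\delta_l-\delta_j}{\delta_l+s_l-\delta_j-s_j}
\end{align*}
whenever the complex numbers $\delta_l+s_l$ are distinct. We take $s_k=s$ with $\mathrm{Re}\,s>k$, and all other $s_l=0$. By Cramer's rule, the ratio of determinants is the coefficient of $t^{\delta_k}$ in the polynomial which interpolates $t^{\delta_k+s}$ at the $x_i$. Lagrange's formula gives
\begin{align}
\label{mellin}
\big<\tau_k(Y)^s\big>=\frac{k!\,(N-1-k)!}{\prod_{l\ne k}(s+l-k)}\sum_{i=1}^N\frac{x_i^{s+N-1-k}\,e_k(x^{(i)})}{\prod_{j\ne i}(x_i-x_j)} .
\end{align}
The left side equals $s\int_0^\infty dr\,r^{s-1}\Prob(\tau_k>r)$. Moreover,
\begin{align*}
s\int_0^xdr\;r^{s-1-k}(x-r)^{N-1}=\frac{(N-1)!\;x^{s+N-1-k}}{\prod_{l\ne k}(s+l-k)} .
\end{align*}
The two sides of Eq.~\eqref{spline} therefore have the same Mellin transform. Both are right--continuous, so they agree.

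\emph{Regularity of the $F_k$.} Let $\Sigma$ be deterministic and not a multiple of $\one$. Since $e_k(x^{(i)})=\sum_{j\le k}e_{k-j}(x)(-x_i)^j$, the sum in Eq.~\eqref{spline} is a divided difference of $(t-r)_+^{N-1}$ times a polynomial in $t$. Let the nodes tend to the $\sigma_l^2$. The laws of the pivots converge weakly. For $r$ different from all $\sigma_l^2$, the divided difference converges to the confluent one, which involves at most $N-2$ derivatives. Thus $r^k(1-F_k(r))$ is a linear combination of the functions $(\sigma_l^2-r)_+^p$ with $1\le p\le N-1$. It follows that $F_k$ is locally Lipschitz on $(0,\infty)$ and analytic away from the $\sigma_l^2$. If $\Sigma$ is a multiple of $\one$, then $F_k$ is a step function, which is also analytic away from $\sigma_1^2$.

\section{Derivation of \eqref{main}}
\label{appB}

The structure is non--trivial throughout this appendix. Until the last step, $\Sigma$ is deterministic. We put $B=L^{-1}ER^{-1}$ and $H_z=A_z^\dagger A_z$.

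\emph{Step 1: exceptional points.} Write $A_z=vB_0-A_*$ with $B_0=(RL)^{-1}$, $v=z-s$ and $A_*=L^{-1}(S-s\one)R^{-1}$. We choose $s$ such that $\Tr B_0^\dagger A_*=0$. Then
\begin{align}
\label{Hz}
H_z=|v|^2B_0^\dagger B_0-\bar v\,B_0^\dagger A_*-v\,A_*^\dagger B_0+A_*^\dagger A_* .
\end{align}
Suppose that $H_z$ is a multiple of $\one$ on a set of positive area. Then all coefficients of this polynomial are multiples of $\one$. The traceless matrix $B_0^\dagger A_*$ must vanish, so $A_*=0$, and $B_0^\dagger B_0$ is scalar. The structure would be trivial. Hence $H_z$ is non--scalar for almost every $z$.

Next, suppose that $H_z=\sigma_1^2\one$ at three distinct points. Taking the trace shows that they lie on a circle $|v|=r$, so they are not collinear. If $|v|^2$ is replaced by $r^2$, the right side of Eq.~\eqref{Hz} becomes a real--affine function of $v$ with equal values at these points. It is therefore constant. Again $A_*=0$ and $B_0^\dagger B_0$ is scalar, which is excluded. Consequently the set
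\begin{align*}
\mathcal Z=\{z:\det A_z=0\}\cup\{z:H_z=\sigma_1^2\one\}
\end{align*}
is finite.

For fixed $V$, the map $U\mapsto S+LU\Sigma VR$ is a bijection of the space of all complex matrices. The discriminant of the characteristic polynomial of $M$, and $\det(z\one-M)$ at fixed $z$, are therefore non--zero holomorphic polynomials in $U$. Such a polynomial cannot vanish on the whole unitary group. As it is real analytic on this connected group, it is non--zero almost everywhere. Thus, almost surely, $M$ has simple spectrum and no eigenvalue in $\mathcal Z$. It suffices to prove Eq.~\eqref{main} on $\mathbb C\setminus\mathcal Z$.

\emph{Step 2: regularity of $\Phi$.} Let $\mathcal U$ be the open set of invertible $A$ with $A^\dagger A\ne\sigma_1^2\one$. We show that $\Phi$ has a locally Lipschitz gradient on $\mathcal U$. By Eq.~\eqref{divdiff} it suffices to treat $g(H)=\phi[x_1,\dots,x_N]$, where $\phi$ is one of the $\phi_{jk}$.

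Fix a point of $\mathcal U$, and let $x$ be an eigenvalue of multiplicity $m$ of the corresponding matrix $H_0$. Near $x$, the function $\phi$ has a Lipschitz $m$th derivative. For $m\le N-1$ this follows from Eq.~\eqref{psiN}. For $m=N$ it follows from the last paragraph of App.~\ref{appA}: either $F_k$ is locally Lipschitz, or it is a step function with its step at $\sigma_1^2\ne x$.

Choose small disjoint compact intervals around the distinct eigenvalues of $H_0$. By mollification and the Weierstrass theorem there are polynomials which, on each interval, converge to $\phi$ in $C^m$ and have uniformly bounded derivatives up to order $m+1$. For such a polynomial $\phi_*$, the function $g_*(H)=\phi_*[x_1,\dots,x_N]$ is a contour integral of $\phi_*(t)/\det(t\one-H)$. Its second derivative in a Hermitian direction $K$ is, in an eigenbasis of $H$,
\begin{align*}
\partial_K^2g_*=\sum_{a,b}\big(K_{aa}K_{bb}+|K_{ab}|^2\big)\;\phi_*[x_1,\dots,x_N,x_a,x_b].
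\end{align*}
For $H$ near $H_0$, we split each divided difference into the residues belonging to the separate intervals. The part from one interval is a divided difference of order at most $m+1$ of $\phi_*(t)/\prod(t-x_l)$, where the product runs over the nodes in the other intervals. By the mean value theorem it is uniformly bounded. Near $H_0$, the function $g$ is therefore a uniform limit of functions with uniformly bounded Hessians, which proves the claim.

If no $\sigma_l^2$ is an eigenvalue of $H$, the $\psi_k$ are analytic near the $x_i$. Then Eq.~\eqref{levi} holds and $\mathcal K$ is continuous at $A$. For each fixed $\zeta$, the matrix $A=A_z-\zeta B$ has this property for almost every $z$. Indeed, $\prod_l\det(A^\dagger A-\sigma_l^2\one)$ is a polynomial in $z,\bar z$ which is non--zero for large $|z|$.

\emph{Step 3: moving the source.} Let $f\ge0$ be continuous with compact support in $\mathbb C\setminus\mathcal Z$. Let $\chi\ge0$ be smooth, supported in the unit disc and of integral one, and put $\chi_\epsilon(\zeta)=\epsilon^{-2}\chi(\zeta/\epsilon)$. Consider
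\begin{align*}
p(z,\zeta)=\det(z\one-M-\zeta E)=\det(LR)\,\det(A_z-\zeta B-X).
\end{align*}
If $M$ has simple spectrum, the eigenvalues $m_i(\zeta)$ of $M+\zeta E$ are simple and locally holomorphic except at finitely many $\zeta$. The change of variables $z=m_i(\zeta)$ gives
\begin{align}
\label{Ieps}
I_\epsilon:=\int d^2z\,f(z)\sum_{\zeta:\,p(z,\zeta)=0}\chi_\epsilon(\zeta)
=\int d^2\zeta\,\chi_\epsilon(\zeta)\sum_if\big(m_i(\zeta)\big)\,|m_i'(\zeta)|^2 .
\end{align}
Multiple roots $\zeta$ occur only for a null set of $z$. Since $m_i'(0)=\Tr P_iE$, we have almost surely
\begin{align}
\label{I0}
\lim_{\epsilon\to0}I_\epsilon=I_0:=\sum_if(m_i)\,|\Tr P_iE|^2 .
\end{align}

The sum over the roots in Eq.~\eqref{Ieps} equals $\pi^{-1}\int d^2\zeta\,(\partial_\zeta\partial_{\bar\zeta}\chi_\epsilon)\ln|p|^2$. For small $\epsilon$, the matrices $A_z-\zeta B$ which occur lie in a fixed compact subset of $\mathcal U$. There $\ln|p|^2$ is bounded above and has a bounded mean, so we may average under the integrals. By Step~2 we may then integrate by parts twice, which gives
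\begin{align*}
\left<I_\epsilon\right>=\frac1\pi\int d^2z\,f(z)\int d^2\zeta\,\chi_\epsilon(\zeta)\,\mathcal K(A_z-\zeta B,B).
\end{align*}
Also by Step~2, $\mathcal K(A_z-\zeta B,B)$ is essentially bounded, and it is continuous at $\zeta=0$ for almost every $z$. Hence
\begin{align}
\label{limit}
\lim_{\epsilon\to0}\left<I_\epsilon\right>=\frac1\pi\int d^2z\,f(z)\,\mathcal K(A_z,B).
\end{align}

\emph{Step 4: interchange of limit and average.} By Fatou's lemma, Eqs.~\eqref{I0} and \eqref{limit} imply $\left<I_0\right><\infty$ for all $f$ and $E$. Summing over the matrix units $E$ yields
\begin{align}
\label{integrable}
\Big<\sum_{m_i\in\mathcal C}\|P_i\|^2\Big><\infty\qquad\text{for every compact }\mathcal C\subset\mathbb C\setminus\mathcal Z .
\end{align}
We now bound $I_\epsilon$ by such a sum. The argument is a local form of the known relation between condition numbers and the area of the pseudospectrum \cite{BKMS}.

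By a partition of unity, we may assume that $f$ is supported in $|z-z_0|\le r$ and that the disc $\mathcal C=\{|z-z_0|\le3r\}$ avoids $\mathcal Z$. One of the $N+1$ circles about $z_0$ with radii $2r+jr/N$, $j=0,\dots,N$, has distance at least $r/(2N)$ from all eigenvalues of $M$. Since $\|M\|$ has a deterministic bound, Cramer's rule bounds the resolvent on this circle by a deterministic constant. Cauchy's formula then gives, for $|z-z_0|\le r$,
\begin{align*}
\|(z\one-M)^{-1}\|\le C+\sum_{m_i\in\mathcal C}\frac{\|P_i\|}{|z-m_i|},
\end{align*}
with a deterministic $C$.

If $p(z,\zeta)=0$ for some $|\zeta|\le\epsilon$, the left side is at least $1/(\epsilon\|E\|)$. For $2C\epsilon\|E\|\le1$ this forces $|z-m_i|\le2N\epsilon\|E\|\,\|P_i\|$ for some $m_i\in\mathcal C$. For $z$ outside the spectrum of $M$ there are at most $N$ roots $\zeta$. The first expression in Eq.~\eqref{Ieps} therefore satisfies
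\begin{align*}
I_\epsilon\le4\pi N^3\|f\|_\infty\|\chi\|_\infty\|E\|^2\sum_{m_i\in\mathcal C}\|P_i\|^2 .
\end{align*}
By Eq.~\eqref{integrable} and dominated convergence, $\left<I_0\right>$ equals the right side of Eq.~\eqref{limit}. This proves Theorem~\ref{thm2} for deterministic $\Sigma$.

\emph{Step 5: random singular values.} We condition on $\Sigma$. The conditional densities are non--negative almost everywhere, so by Tonelli's theorem their average is the density of $\rho_E$. By Step~1, $H_z$ is invertible and non--scalar outside a null set which does not depend on $\Sigma$. At such a point, $\mathcal K(A_z,B)$ is a fixed linear combination of the values $\psi_k^{(j)}(x_i)$ with $j\le N$. By Eqs.~\eqref{psi} and \eqref{psiN}, these values are linear in $F_k$ and bounded uniformly in $\Sigma$. Averaging therefore replaces the conditional distribution functions by the $F_k$ of the full ensemble. This completes the proof of Theorem~\ref{thm2}.

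\end{document}
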